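# A Sharp Regularization Threshold for Diffeomorphic Solutions of Optimization Problems Governed by Transport Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which Sobolev regularization of a stationary velocity field forces the optimal map of a transport-constrained registration problem to be a diffeomorphism. The classical sufficient condition $s>d/2+1$ excludes the common $H^1$ and $H^2$ models in two and three dimensions. We consider periodic continuous images, one of which is Lipschitz, in dimension $d\le3$. We prove that a diffeomorphic minimizer exists for all such data and all regularization parameters if and only if $s\ge d/2+1$. In two dimensions, every local minimizer of the $H^2$ model lies in $H^3$. In three dimensions, the same model can drive half of the volume into a single point. On $\mathbb R^d$, we reduce a family of problems exactly to a scalar integral equation and find a second sharp threshold, $d+2-2s$, for the smoothness of the template. In particular, the $H^1$ model on $\mathbb R^3$ fails for smooth, compactly supported data.

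## 1. Introduction

In this paper, we ask when the *optimal* velocity field of a registration problem generates a diffeomorphism. The question arises from the work of He and Mang [10] on accelerated solvers for *(i)* advection, *(ii)* mass-preserving transport, and *(iii)* incompressible flows. Their Remark 1 notes that their default model, the $H^2$-seminorm in two dimensions, just misses the embedding into $C^1$, and that $H^1$ models miss it as well. They therefore check the Jacobian determinant numerically, and they plan an extension to three dimensions.

The embedding concerns all fields of finite energy. A minimizer, however, formally solves an elliptic equation of order $2s$ and could be much smoother. We show that optimality rescues the critical case and, for the class of data above, no case below it.

### 1.1. Outline of Method

Let $d\in\{1,2,3\}$, $s\in\mathbb N$, and $\alpha>0$. Unless stated otherwise, $\Omega$ is the torus $(-\pi,\pi]^d$. We write $\phi_t$ for the flow of a stationary field $v$ and $y:=\phi_{-1}$ for the deformation map. Given a template $m_0$ and a reference $m_1$, the problem in [10] is to minimize

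$$
\operatorname{obj}(v):=D(v)+\frac\alpha2|v|_s^2,\qquad D(v):=\frac12\int_\Omega(m-m_1)^2\,dx,\qquad |v|_s^2:=\int_\Omega|\nabla^sv|^2\,dx. \tag{1}
$$

For advection, which is our default, $m=m_0\circ y$. For mass-preserving transport, $m$ is the density of the pushforward of $m_0\,dx$ under $\phi_1$. The incompressible model is the advection model restricted to $\nabla\cdot v=0$.

Shrinking a flow by a factor $\lambda$ replaces $v$ by $\lambda v(\cdot/\lambda)$ and multiplies its energy by $\lambda^\beta$, where

$$\beta:=d+2-2s.$$

The critical case $\beta=0$ is $(d,s)=(2,2)$. The subcritical cases $\beta>0$ are $(1,1)$, $(2,1)$, $(3,1)$, and $(3,2)$.

For $\beta\le0$, we show that $D$ is Lipschitz in a norm weaker than the regularization norm. For $\beta>0$, we compare an arbitrary field either with a locally shrunken copy or with a field whose divergence has been rearranged.

### 1.2. Existing Work

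Existence of diffeomorphic minimizers is classical when the control space embeds into $C^1$ [8, 5]. Chen and Lorenz [6] treat divergence-free $H^3$ fields. Haubner and Clason [9] penalize the Lipschitz norm and an exponential relaxation of it. Mang and Biros [12] supplement $H^1$ regularization with control of the divergence.

At the critical order, $\nabla v$ is exponentially integrable. Ambrosio, Nicolussi Golo, and Serra Cassano [1] show that such fields generate Sobolev homeomorphisms, which need not be $C^1$. Our estimate (5) is a periodic version of their Theorem E.

Below the critical order, the closest results concern time-dependent fields. Bauer and Maor [3] show that diffeomorphism groups of spheres then have finite diameter, using the fact that contraction towards a point has finite cost. Collapsing maps appear in the $H^1$ completion of the diffeomorphism group of an interval [7]. Bauer, Preston, and Valletta [4] prove blowup of radial solutions of the geodesic equation for integer $s<d/2+1$. These results show that singular maps can be reached, but not that a registration problem selects them. We know of no earlier nonexistence result for (1), and no earlier $C^1$ result for its minimizers at the critical order.

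We borrow the hole-filling technique from Widman [15] and the idea of comparison with a symmetrized problem from Talenti [13]. The singularity that we find resembles cavitation in elasticity [2].

### 1.3. Contributions

We prove that *(i)* at and above the critical order, minimizers exist and are diffeomorphic for all three models (Theorem 1); *(ii)* at every lower order, there are data for which all minimizing sequences collapse a fixed volume (Theorem 2); and *(iii)* on $\mathbb R^d$, for a family of small templates with a peak of order $p$, a diffeomorphic minimizer exists exactly when $p\ge\beta$ (Theorem 3). No symmetry is imposed on the competing fields.

### 1.4. Limitations

The negative results concern global minimizers of the advection model. On the torus, our counterexamples have Hölder continuous templates, whereas [10] assumes $C^1$ data. Our counterexamples with $C^1$ or $C^\infty$ data are posed on $\mathbb R^d$ and have $s=1$. We do not decide whether the $H^2$ model in three dimensions can fail for a fixed pair of Lipschitz images.

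### 1.5. Outline of the Paper

Section 2 collects the tools. Section 3 states and discusses the theorems, and Section 4 draws conclusions. Appendix A contains the proofs.

## 2. Methods

### 2.1. Flows and Admissible Fields

We write $B_r$ for the open ball of radius $r$ about the origin and $|X|$ for the volume of a set $X$.

For $\beta\le0$, every $v\in H^s(\Omega)^d$ is admissible. Such a field is log-Lipschitz, so its characteristics are unique by Osgood's criterion. Trudinger's inequality [14] gives

$$
\int_\Omega e^{q|\nabla v|}\,dx\le C(q,M)\qquad\text{for all } q>0 \text{ and } |v|_s\le M. \tag{2}
$$

If continuous periodic fields converge uniformly to a field with unique characteristics, their characteristics converge uniformly on bounded time intervals, by the Arzelà–Ascoli theorem.

For $\beta>0$, we call $v$ admissible if it is Lipschitz and $|v|_s<\infty$. On $\mathbb R^d$, we also require $\nabla v\in L^{2d/\beta}$. This is automatic for $s=1$, and for $s=2$ it excludes the addition of linear fields, which the seminorm does not see. For Lipschitz fields and bounded measurable $X$, Liouville's formula reads

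$$
\frac{d}{dt}|\phi_t(X)|=\int_{\phi_t(X)}\nabla\cdot v\,dx. \tag{3}
$$

### 2.2. Rearrangement

On $\mathbb R^d$ with $\beta>0$, let $I:=(-\Delta)^{-(s-1)/2}$. This is the identity for $s=1$ and convolution with $c|x|^{-2}$ for $(d,s)=(3,2)$. It maps $L^2$ isometrically onto $\{h\in L^{2d/\beta}:\nabla^{s-1}h\in L^2\}$, normed by $\|\nabla^{s-1}h\|_2$.

Let $g^*$ be the symmetric decreasing rearrangement of $|g|$. The Hardy–Littlewood and Riesz inequalities [11, Theorems 3.4 and 3.7] give

$$
\int_X Ig\,dx\le\int_{B_\rho}Ig^*\,dx\qquad\text{if } g\in L^2 \text{ and } |X|=|B_\rho|. \tag{4}
$$

## 3. Results

### 3.1. Regularity at the Critical Order

**Theorem 1.** *Let $s\ge d/2+1$. Let $m_0$ and $m_1$ be continuous, and let one of them be Lipschitz. For each of the three models and every $\alpha>0$, problem (1) has a minimizer. Every local minimizer $v$ in $H^s$ belongs to $H^{2s-1}\subset C^{1,1/2}$ and satisfies*

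$$|v|_{2s-1}+\|\nabla v\|_\infty+\|\log\det\nabla y\|_\infty\le C/\alpha.$$

*The constant $C$ depends only on $d$, $s$, and bounds for $|v|_s$, the sup norms of the images, and the Lipschitz constant of one image. In particular, $y$ is a $C^1$-diffeomorphism.*

For global minimizers, $\alpha|v|_s^2\le\|m_0-m_1\|_2^2$, so the bound depends on the data and $\alpha$ alone. The theorem supplies, at every local minimizer of the default model of [10], the $C^{1,\nu}$ regularity under which the optimality system is derived there. Existence holds although the seminorm does not control the mean of $v$.

### 3.2. Collapse below the Critical Order

**Theorem 2.** *Let $s<d/2+1$. Set $\varrho(x):=|x|$ if $s=2$ and $\varrho(x):=|x_1|$ if $s=1$, and consider*

$$m_0:=\max\{1-\varrho^\nu,0\},\qquad m_1:=1.$$

*There is $\nu_0>0$ such that, for every $\nu\in(0,\nu_0)$ and all sufficiently small $\alpha$, every minimizing sequence of admissible fields satisfies*

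$$\liminf_{n\to\infty}\big|\{x:\varrho(y_n(x))<r\}\big|\ge|\Omega|/2\qquad\text{for all } r>0.$$

*In particular, no admissible field is a minimizer. If $\beta=1$ and $\operatorname{obj}(v)\le\inf\operatorname{obj}+\epsilon$ with $0<\epsilon\le\alpha$, then $y$ maps at least half of the volume into $B_\epsilon$.*

Theorems 1 and 2 give the equivalence stated in the abstract.

*Remark 1.* The Lipschitz requirement is not the cause of the failure. Suppose that a continuous $v\in H^s$ has unique characteristics and $\operatorname{obj}(v)\le\inf\operatorname{obj}$. Its mollifications form a minimizing sequence whose maps converge uniformly to $y$. Hence $y$ sends half of the volume into a null set.

*Remark 2.* In [10], images are smoothed by a Gaussian whose width $h$ is, by default, the mesh size. For $(d,s)=(3,2)$ and the data of Theorem 2, this changes the objective by $O(h^\nu)$, uniformly in $v$. For small $h$, every admissible field within $h^\nu$ of the smoothed infimum therefore has $\operatorname{ess\,inf}\det\nabla y\le Ch^{3\nu}$. For the same data and $(d,s)=(2,2)$, Theorem 1 bounds the determinant of minimizers from below independently of $h$.

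### 3.3. Dependence on the Smoothness of the Data

Let $p>0$. Let $\chi:[0,\infty)\to[0,1]$ be nonincreasing and smooth on $(0,\infty)$, with $\chi(r)=1-r^p$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. We register a small, faint spot with this profile to a larger, brighter one.

**Theorem 3.** *Let $\Omega=\mathbb R^d$ and $s<d/2+1$. There are $\alpha,\varepsilon,c_0>0$ and a radial $m_1\in C_c^\infty(\mathbb R^d)$, depending only on $d$ and $s$, such that the following holds for $m_0(x):=\varepsilon\chi(|x|/\ell)$.*

*(i) If $p<d+2-2s$ and $\ell$ is sufficiently small, no admissible field is a minimizer. Every minimizing sequence satisfies $\liminf_n|\{|y_n|<r\}|\ge|B_{c_0}|$ for all $r>0$.*

*(ii) If $p\ge d+2-2s$, there is a minimizer of class $C^1$ for every $\ell\le1$.*

The theorem produces collapse for the following templates.

| $(d,s)$ | threshold for $p$ | smoothness of a collapsing template |
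|---|---|---|
| $(1,1)$, $(3,2)$ | $1$ | $C^{0,\nu}$, for any $\nu<1$ |
| $(2,1)$ | $2$ | $C^{1,\nu}$, for any $\nu<1$ |
| $(3,1)$ | $3$ | $C_c^\infty$ (take $p=2$) |

The proof shows that the optimal radial field is a source at the origin. The threshold decides whether its characteristics can leave the origin in finite time.

## 4. Conclusions

We have determined the orders for which problem (1) yields diffeomorphisms for all continuous images of which one is Lipschitz. For the models of [10], we find that *(i)* the default two-dimensional model is sound; *(ii)* its guarantee does not carry over to three dimensions, where $s=3$ is needed; and *(iii)* on the whole space, smooth data do not repair the three-dimensional $H^1$ model. The main remaining case is $(d,s)=(3,2)$ with two Lipschitz images.

## Appendix A. Proofs

### A.1. The Critical Order

In this subsection, $s\ge d/2+1$, so that $s\ge2$. We set $J_t:=\det\nabla\phi_t$ and $J:=J_1$.

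**Lemma 4.** *Let $g$ be Lipschitz and $k\in\{-1,0,1\}$. On the smooth fields with $|v|_s\le M$, the map $v\mapsto g(\phi_1)J^k$ is Lipschitz from $H^1$ to $L^1$, with constant $C(M)\|g\|_{W^{1,\infty}}$.*

*Proof.* By approximation and scaling, we may assume that $g\in C^1$ has norm one. Let $E:=\exp\int_0^1|\nabla v|(\phi_t)\,dt$, so that $J_t^{\pm1}\le E^d$ for $t\in[0,1]$. A change of variables gives $\|u(\phi_t)J_t^{1/q}\|_q=\|u\|_q$. For $q\ge d$, the inequalities of Jensen and Cauchy–Schwarz yield

$$\int E^q\le\int_0^1\!\!\int e^{q|\nabla v|(\phi_t)}J_t^{1/2}E^{d/2}\,dx\,dt\le\big\|e^{q|\nabla v|}\big\|_2\Big(\int E^q\Big)^{1/2}.$$

By (2),

$$\int E^q\le\int e^{2q|\nabla v|}\le C(q,M). \tag{5}$$

Let $\delta$ denote the derivative with respect to $v$ in a smooth direction $w$. Gronwall's inequality and $\log J=\int_0^1\nabla\cdot v(\phi_t)\,dt$ give

$$|\delta\phi_t|\le E\int_0^1|w|(\phi_\tau)\,d\tau,\qquad \delta\log J=\int_0^1\big[\nabla\cdot w(\phi_t)+\nabla(\nabla\cdot v)(\phi_t)\cdot\delta\phi_t\big]\,dt.$$

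Hence

$$|\delta(g(\phi_1)J^k)|\le CE^{d+1}\int_0^1\!\!\int_0^1\big[|\nabla w|(\phi_t)+(1+|\nabla^2v|(\phi_t))\,|w|(\phi_\tau)\big]\,d\tau\,dt.$$

We insert $1\le E^dJ_t^{1/2}$ in the first term and $1\le E^dJ_t^{1/2}J_\tau^{1/4}$ in the second. By Hölder's inequality, the $L^1$ norm is at most

$$C\|E^{2d+1}\|_4\big(\|\nabla w\|_2+(1+\|\nabla^2v\|_2)\|w\|_4\big)\le C(M)\|w\|_{H^1}.$$

Here we used (5) and $H^1\subset L^4$. Integration along segments proves the claim. ∎

**Proof of Theorem 1.**

*Regularity.* Mollify $v\in H^s$. The flows converge uniformly. By Lemma 4, the Jacobians and their reciprocals converge in $L^1$, to functions $J$ and $J^{-1}$. The identity $\int g(\phi_1)J=\int g$ passes to the limit, as does Lemma 4. Let $\bar J$ be the corresponding Jacobian of $y$, which is the time-one flow of $-v$. For advection,

$$\int m^2=\int m_0^2J,\qquad \int m\,m_1=\int m_0\,m_1(\phi_1)J=\int m_1\,m_0(y).$$

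For mass-preserving transport, $m(\phi_1)=m_0/J$, so that

$$\int m^2=\int m_0^2J^{-1},\qquad \int m\,m_1=\int m_0\,m_1(\phi_1)=\int m_1\,m_0(y)\bar J.$$

Whichever image is Lipschitz, Lemma 4 shows that $D$ is Lipschitz in the $H^1$ norm on $\{|v|_s\le M\}$.

Let $v$ be a local minimizer, and let $w$ be a Fourier truncation of $(-\Delta)^{s-1}v$. The field $w$ has mean zero, and it is divergence-free if $v$ is. For small $t>0$,

$$0\le\operatorname{obj}(v-tw)-\operatorname{obj}(v)\le Ct|w|_1-\alpha t|w|_1^2+O(t^2).$$

Thus $|w|_1\le C/\alpha$ for every truncation, that is, $|v|_{2s-1}\le C/\alpha$. The Sobolev embedding gives the remaining bounds.

*Existence.* Write a minimizing sequence as $v_n=c_n+w_n$, with $c_n$ constant and $w_n$ of mean zero. We pass to subsequences without comment. Then $w_n\to w$ weakly in $H^s$ and uniformly, and $k\cdot c_n$ converges in $[-\infty,\infty]$ for each $k\in\mathbb Z^d$.

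Let $Z$ be the group of those $k$ for which the limit is finite. The projection of $c_n$ onto $\operatorname{span}Z$ is bounded, and the rational subspace $Z^\perp$ is spanned by its lattice points. Hence $c_n=z_n+c_n'$ with $z_n\in Z^\perp\cap2\pi\mathbb Z^d$ and $c_n'\to c'$. We have $k\cdot z_n=0$ for $k\in Z$, and $|k\cdot z_n|\to\infty$ otherwise.

For fixed $x$, the lifted curves $X_n(t):=\phi_t^n(x)-tz_n$ solve

$$\dot X_n=c_n'+w_n(X_n+tz_n)$$

and are equi-Lipschitz on $[-1,1]$. The Fourier series of $w$ converges absolutely. By the Riemann–Lebesgue lemma, every limit curve therefore solves $\dot X=v(X)$, where

$$v:=c'+\sum_{k\in Z}\hat w_ke^{ik\cdot x}.$$

This field satisfies $|v|_s\le\liminf|v_n|_s$, and it is divergence-free if the $v_n$ are.

Since characteristics are unique and $z_n\in2\pi\mathbb Z^d$, we obtain $\phi^n_{\pm1}\to\phi_{\pm1}$ pointwise on the torus. The transported images are bounded in $L^2$ and thus converge weakly to the image transported by $v$. Hence $D(v)\le\liminf D(v_n)$, and $v$ is a minimizer. ∎

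### A.2. Collapse on the Torus

**Proof of Theorem 2.** Let $p:=2\nu$ and $G:=\frac12\min\{\varrho,1\}^p$, so that $D(v)=\int G(y)\,dx$. Steps 1–5 treat $\beta=1$, that is, $(d,s)=(1,1)$ and $(3,2)$, where $\varrho(x)=|x|$. We assume $\alpha\le1$. Constants $C$ are independent of $\nu$, $\alpha$, and $v$.

*Step 1: The infimum is at most $C\alpha$.* Let $b(x):=(\sin x_1,\dots,\sin x_d)$ and

$$v_\delta:=Ab\,(|b|^2+\delta^2)^{-1/8},\qquad A:=1+d\int_{\mathbb R}\operatorname{sech}^{1/4}\tau\,d\tau.$$

We have $|\nabla^sv_\delta|\le C|b|^{3/4-s}$. This is square integrable, since the zeros of $b$ are nondegenerate and $d+\frac32-2s>0$.

For almost every initial point, the solution of $dx/d\tau=-b(x)$ tends to $0$ and satisfies $|\sin x_i|=\operatorname{sech}(\tau-\tau_i)$. The backward flow of $v_\delta$ follows the same curve. In unit time, it reaches the parameter $\tau_\delta$ given by

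$$A=\int_0^{\tau_\delta}(|b|^2+\delta^2)^{1/8}\,d\tau\le A-1+\delta^{1/4}\tau_\delta.$$

Thus $\tau_\delta\to\infty$ and $D(v_\delta)\to0$ as $\delta\to0$, which proves the bound.

Now let $v$ be admissible with $\operatorname{obj}(v)\le\inf\operatorname{obj}+\epsilon$ and $\epsilon\le\alpha$. Set $N_t(r):=|\phi_t(B_r)|/|\Omega|$, so that $N_1(r)$ is the volume fraction of $\{|y|<r\}$. Then

$$|v|_s\le C,\qquad 1-N_1(r)\le C\alpha r^{-p}\quad(0<r\le1). \tag{6}$$

Define $r_*>0$ by $N_1(r_*)=1/2$. For small $\alpha$, we have $r_*\le1/32$. All claims for $\beta=1$ follow once we show $r_*<\epsilon$. We assume $\epsilon\le r_*$ and derive a contradiction.

*Step 2: The velocity at the origin is small.* We claim that

$$|v(0)|\le2\sup_{B_r}|v-v(0)|+Cr\qquad\text{for } 32r_*\le r\le1. \tag{7}$$

By (3) and (6), $|\partial_tN_t|\le C$. Hence $N_t(r_*)\ge1/4$ on $[1-\eta,1]$ for an absolute constant $\eta>0$. By Fubini's theorem, some trajectory $t\mapsto\phi_{-t}(x)$ spends a time of at least $\eta/4$ in $B_{r_*}$ during this interval.

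Let $U:=|v(0)|$. We may assume $\sup_{B_r}|v-v(0)|<U/2$. Inside $B_r$, the trajectory then advances in a fixed direction at a rate of at least $U/2$, and its speed is at most $3U/2$. During one passage through $B_r$, it spends at most $4r_*/U$ in $B_{r_*}$. Visits to $B_{r_*}$ in different passages are at least $r/U$ apart. Therefore

$$\frac\eta4\le\frac{4r_*}U\Big(1+\frac{\eta U}r\Big)\le\frac{4r_*}U+\frac\eta8.$$

This gives $U\le r/\eta$ and proves (7).

*Step 3: Lower-order terms.* For $j\ge0$, let $r_j:=2^{-j}$ and $A_j:=B_{2r_j}\setminus B_{r_j}$, and set

$$E_j:=\int_{A_j}|\nabla^sv|^2,\qquad e_j:=\sum_{k=0}^sr_j^{2k-2s}\int_{A_j}|\nabla^kv|^2.$$

Let $n$ be the largest index with $r_n\ge32r_*$. We claim that

$$e_j\le C\sum_{l\ge0}2^{-|l-j|/2}E_l+Cr_j\qquad(0\le j\le n). \tag{8}$$

Put $a_j:=r_j^{1/2}+\sum_{l\le j}2^{-(j-l)/2}E_l^{1/2}$. For $d=3$, let $P_j$ be the mean of $\nabla v$ over $A_j$. Poincaré's inequality gives $|P_0|\le C$ and $|P_{l+1}-P_l|\le Cr_l^{-1/2}(E_l+E_{l+1})^{1/2}$. Hence $r_j^{1/2}|P_j|\le Ca_j$. The Poincaré and Sobolev inequalities on $A_j$ now give

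$$r_j^{-1}\|\nabla v\|_{L^2(A_j)}\le Ca_j,\qquad \operatorname{osc}_{A_j}v\le Cr_j^{1/2}a_j.$$

For $d=1$, the oscillation bound holds on each component of $A_j$ by the Cauchy–Schwarz inequality. In both cases, summation along rays yields

$$r_j^{-1/2}\sup_{B_{2r_j}}|v-v(0)|\le C\sum_{i\ge j}2^{-(i-j)/2}a_i\le C\sum_l2^{-|l-j|/2}E_l^{1/2}+Cr_j^{1/2}.$$

The term $k=0$ of $e_j$ is at most $Cr_j^{-1}\sup_{A_j}|v|^2$, and the other terms are at most $Ca_j^2$. Thus (7) and the Cauchy–Schwarz inequality give (8).

*Step 4: Shrinking the flow.* Fix a smooth radial diffeomorphism $\Theta$ with $\Theta(x)=x/2$ on $B_1$, $\Theta(x)=x$ outside $B_2$, and $|\Theta(x)|\le|x|$. Let $\Theta_j:=r_j\Theta(\cdot/r_j)$ and

$$\tilde v:=(\nabla\Theta_j\,v)\circ\Theta_j^{-1}.$$

This field is admissible, and its deformation map is $\Theta_j\circ y\circ\Theta_j^{-1}$. With $M_j:=\int_{\{|y|<r_j\}}G(y)\,dx$, we obtain

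$$D(\tilde v)=\int G(\Theta_j(y))\det\nabla\Theta_j\,dx\le D(v)-(1-2^{-p})M_j+Cr_j^d.$$

Since $\beta=1$, the energy of $\tilde v$ in $B_{r_j/2}$ is half the energy of $v$ in $B_{r_j}$. Its energy in $\Theta_j(A_j)$ is at most $Ce_j$, and $\tilde v=v$ outside $B_{2r_j}$. We use $\operatorname{obj}(\tilde v)\ge\operatorname{obj}(v)-\epsilon$, the bound $\epsilon\le r_j$, and (8). For $j\le n$, this gives

$$\frac\alpha4\sum_{l>j}E_l+(1-2^{-p})M_j\le C\alpha\sum_l2^{-|l-j|/2}E_l+Cr_j. \tag{9}$$

*Step 5: Hole filling.* Let $0<\gamma\le1/4$ and $\omega_l:=2^{\gamma\min\{l,n\}}$. We multiply (9) by $\omega_j$ and sum over $j\le n$. Since $\omega_j\le2^{|l-j|/4}\omega_l$,

$$\frac{\alpha}{4(2^\gamma-1)}\sum_l(\omega_l-1)E_l+(1-2^{-p})\sum_{j\le n}\omega_jM_j\le C_1\alpha\sum_l\omega_lE_l+C,$$

where $C_1$ is independent of $\gamma$. Fix $\gamma$ with $4C_1(2^\gamma-1)\le1$. The weighted energy is finite and can be absorbed. Since $\sum_lE_l\le C$, we find $(1-2^{-p})M_j\le Cr_j^\gamma$ for $j\le n$.

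Set $\nu_0:=\gamma/2$, so that $p<\gamma$. For $j\le n$, the set $\{r_j/64\le|y|<r_j\}$ has volume at most $2(64/r_j)^pM_j\le C_\nu r_j^{\gamma-p}$. Since $r_n<64r_*$, summation gives

$$N_1(r_k)-\tfrac12\le C_\nu'\,r_k^{\gamma-p}\qquad(k\le n).$$

Choose $k=k(\nu)$ so that the right-hand side is at most $1/4$. By (6), $N_1(r_k/32)>3/4$ for small $\alpha$. This implies both $k\le n$ and $N_1(r_k)>3/4$, a contradiction.

*Step 6: The cases $s=1$, $d\ge2$.* Let $\Sigma_r:=\{|x_1|<r\}$. Let $h^\sharp$ be the rearrangement of the signed function $\nabla\cdot v$ as a nonincreasing function of $|x_1|$, and set

$$v^\sharp(x):=\Big(\int_0^{x_1}h^\sharp,\,0,\dots,0\Big).$$

This field is periodic and Lipschitz. Parseval's identity gives $|v^\sharp|_1=\|\nabla\cdot v\|_2\le|v|_1$.

Let $H(V)$ be the integral of $h^\sharp$ over the centered slab of volume $V$. It is a Lipschitz function of $V$. By (3), $V(t):=|\phi_t(\Sigma_r)|$ satisfies $\dot V\le H(V)$, with equality for the flow of $v^\sharp$. Hence $|\phi_1(\Sigma_r)|\le|\phi_1^\sharp(\Sigma_r)|$, and

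$$D(v)-D(v^\sharp)=\frac p2\int_0^1\big(|\phi_1^\sharp(\Sigma_z)|-|\phi_1(\Sigma_z)|\big)z^{p-1}\,dz\ge0.$$

If $(v_n)$ is minimizing, this integral tends to zero, and $(v_n^\sharp)$ is minimizing for the one-dimensional problem. Thus $\liminf_n|\phi_1^{n,\sharp}(\Sigma_z)|\ge|\Omega|/2$ for all $z>0$. We integrate against $z^{p-1}$ over $(0,r)$. Fatou's lemma and the inclusion $\Sigma_z\subset\Sigma_r$ give $\liminf_n|\phi_1^n(\Sigma_r)|\ge|\Omega|/2$. ∎

### A.3. The Threshold for the Template

*Radial fields.* Let $\mathcal K$ be the closed convex cone of nonnegative, radially nonincreasing functions in $L^2(\mathbb R^d)$. For $f\in\mathcal K$, the function $If$ is also radially nonincreasing. We define

$$S_f(r):=\frac1{d|B_r|}\int_{B_r}If\,dx=\langle f,k_r\rangle,\qquad k_r:=\frac{I\mathbf 1_{B_r}}{d|B_r|}\in\mathcal K.$$

The operator $I^2$ is the identity if $s=1$ and has the kernel $c|x|^{-1}$ if $s=2$. In both cases,

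$$c\max\{r,z\}^{-\beta}\le\langle k_r,k_z\rangle\le C\max\{r,z\}^{-\beta}. \tag{10}$$

Thus $S_f$ is nonincreasing and locally Lipschitz on $(0,\infty)$, it is positive unless $f=0$, and $S_f(r)\le C\|f\|_2r^{-\beta/2}$.

The field $v_f(x):=S_f(|x|)x$ satisfies

$$\nabla v_f=S_f\,\mathrm{Id}+(If-dS_f)\frac{x\otimes x}{|x|^2}. \tag{11}$$

Since $0\le If\le dS_f$, Hardy's inequality gives $\nabla v_f\in L^{2d/\beta}$. This gradient is symmetric with trace $If$, so it equals $\nabla^2\Delta^{-1}If$, and $|v_f|_s=\|f\|_2$. The field is admissible if $S_f$ is bounded, which is the case when $f$ is bounded.

Let $R_f(r)$ be the value at time one of the solution of $\dot\rho=\rho S_f(\rho)$ with $\rho(0)=r>0$. Then $R_f(r)^{\beta/2}\le r^{\beta/2}+C\|f\|_2$. For $f\ne0$, we also have

$$T_f(r,R_f(r))=1,\qquad T_f(r,r'):=\int_r^{r'}\frac{dz}{zS_f(z)}. \tag{12}$$

*Choice of the data.* Let $f_0:=A|x|^{-\theta}\mathbf 1_{B_1}$ with $s-1<\theta<d/2$. Then $S_{f_0}(r)\ge cAr^{s-1-\theta}$ on $(0,1]$. We fix $A$ so large that $T_{f_0}(0,1)\le1$, and hence $R_{f_0}\ge1$. We then choose, in this order:

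- $g_0:=\int_{B_1}e^{-|x|^2}dx$, and $c_0$ with $|B_{2c_0}|=g_0/4$;
- $\kappa:=g_0/(2\|f_0\|_2^2)$ and $F:=(2\pi^{d/2}/\kappa)^{1/2}$, so that $\|f_0\|_2\le F$;
- $\bar R\ge1$ such that $R_f(1)\le\bar R$ whenever $\|f\|_2\le F$;
- $m_1:=e^{-|x|^2}$ times a smooth, radially nonincreasing cutoff that equals one on $B_{\bar R}$;
- $\varepsilon:=\frac12e^{-\bar R^2}$ and $\alpha:=\kappa\varepsilon$.

Let $\ell\le1$ and $\mu(r):=\varepsilon\chi(r/\ell)$. Then $d\sigma:=-\varepsilon^{-1}\mu'(r)\,dr$ is a probability measure on $(0,\ell)$. The identity $\frac12m^2-mm_1=\int_0^m(c-m_1)\,dc$ gives

$$\mathcal J(v):=\frac{\operatorname{obj}(v)-\frac12\|m_1\|_2^2}{\varepsilon}=\frac\kappa2|v|_s^2-\int\!\!\int_{\phi_1(B_r)}(m_1-\mu(r))\,dx\,d\sigma(r).$$

The radial counterpart of $\mathcal J$ is

$$Q(f):=\frac\kappa2\|f\|_2^2-\int\Gamma_r(R_f(r))\,d\sigma(r),\qquad \Gamma_r(\rho):=\int_{B_\rho}(m_1-\mu(r))\,dx.$$

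On $B_{\bar R}$, we have $\varepsilon\le m_1/2\le m_1-\mu(r)\le1$. Hence $Q(f_0)\le-g_0/4$. Since $\|m_1\|_1\le\pi^{d/2}$, the inequality $\mathcal J(v)<0$ implies $|v|_s<F$, and $Q(f)<0$ implies $\|f\|_2<F$.

**Lemma 5.** *The functional $Q$ attains its minimum on $\mathcal K$, and $\inf\mathcal J=\min Q$. For every admissible $v$ with $\mathcal J(v)<0$, there is $f\in\mathcal K$ such that $|\phi_1(B_r)|\le|B_{R_f(r)}|$ for all $r$, and*

$$\mathcal J(v)\ge Q(f)+\varepsilon\int\big(|B_{R_f(r)}|-|\phi_1(B_r)|\big)\,d\sigma(r). \tag{13}$$

*Proof.* If $f_n\rightharpoonup f$, then $S_{f_n}\to S_f$ pointwise, and locally uniformly by monotonicity. Thus $R_{f_n}\to R_f$ pointwise, and the integral in $Q$ converges. The direct method gives a minimizer $f$.

The truncations $\min\{f,n\}$ converge to $f$ strongly. Their fields are admissible, and $\mathcal J$ agrees with $Q$ on them. Hence $\inf\mathcal J\le\min Q$.

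Conversely, Plancherel's theorem gives $\nabla\cdot v=Ig$ with $\|g\|_2\le|v|_s<F$. Set $f:=g^*$, and define $\rho(t)$ by $|B_{\rho(t)}|=|\phi_t(B_r)|$. By (3) and (4), $\dot\rho\le\rho S_f(\rho)$, so that $\rho(1)\le R_f(r)$. The function $m_1$ is radially nonincreasing, and $R_f(r)\le\bar R$ for $r\le\ell$. Therefore

$$\int_{\phi_1(B_r)}(m_1-\mu(r))\,dx\le\Gamma_r(\rho(1))\le\Gamma_r(R_f(r))-\varepsilon\big(|B_{R_f(r)}|-|B_{\rho(1)}|\big).$$

This proves (13), and with it $\inf\mathcal J\ge\min Q$. ∎

From now on, $f\neq0$ is a minimizer of $Q$, and we drop it from the subscripts. Set

$$W(r):=\Gamma_r'(R(r))\,R(r)S(R(r)),\qquad \Lambda(z):=\int_{\{r\,:\,r<z<R(r)\}}W(r)\,d\sigma(r).$$

The bounds on $m_1-\mu(r)$ give, for $r\le\ell$,

$$\varepsilon\int_{B_{R(r)}}If\,dx\le W(r)\le\int_{B_{R(r)}}If\,dx\le CR(r)^{d-\beta/2}. \tag{14}$$

Note that $d-\beta/2>0$.

**Lemma 6.** *Every minimizer satisfies $\kappa f=P:=\int_0^\infty\Lambda(z)S(z)^{-2}k_z\,dz/z$. In particular,*

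$$\kappa S(r)=\int_0^\infty\frac{\Lambda(z)}{S(z)^2}\langle k_r,k_z\rangle\frac{dz}z. \tag{15}$$

*Proof.* For $g\in\mathcal K$, differentiation of (12) gives

$$\frac d{dt}\Big|_{t=0+}R_{f+tg}(r)=R(r)S(R(r))\int_r^{R(r)}\frac{S_g(z)}{S(z)^2}\frac{dz}z.$$

For small $t>0$, we have $\|f+tg\|_2<F$, so the difference quotients of $\Gamma_r(R_{f+tg}(r))$ are nonnegative. Minimality, Fatou's lemma, and Tonelli's theorem give $\langle P,g\rangle\le\kappa\langle f,g\rangle$. Since $P$ is radially nonincreasing, we may take $g=\min\{P,n\}\mathbf 1_{B_n}$. Letting $n\to\infty$ yields $\|P\|_2\le\kappa\|f\|_2$.

For $g=f$, both signs of $t$ are allowed, and $R_{(1+t)f}$ is the radial flow at time $1+t$. The derivative of $\Gamma_r(R_{(1+t)f}(r))$ is uniformly bounded for small $|t|$, as in (14). Dominated convergence gives $\langle P,f\rangle=\kappa\|f\|_2^2$. Hence $\|P-\kappa f\|_2^2\le0$. ∎

**Proof of Theorem 3.**

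*(i)* Constants in this part are independent of $\ell\le c_0$ and of the minimizer $f$. We first show that $R(0+)\ge c_0$ for small $\ell$.

Since $Q(f)\le-g_0/4$ and $\Gamma_r(\rho)\le|B_\rho|$, we have $R(\ell)\ge2c_0$. Suppose that $R(0+)<c_0$. Then $R(r_0)=c_0$ for some $r_0\in(0,\ell)$. By (12), $T(r_0,c_0)=1=T(\ell,R(\ell))$, so that

$$T(r_0,\ell)=T(c_0,R(\ell))\ge\frac{\log2}{S(c_0)}\ge c>0. \tag{16}$$

We now bound the left-hand side from above. From $T(\ell,2c_0)\le1$ and the monotonicity of $S$, we get

$$S(c_0)\ge\log2,\qquad S(\ell)\ge\log(2c_0/\ell).$$

The first bound and (14) give $W(r)\ge\varepsilon d|B_{c_0}|S(c_0)\ge c$ for $r_0\le r\le\ell$. For $2r_0\le z\le\ell/2$, it follows that

$$\Lambda(z)\ge c\,\sigma\big((z/2,z)\big)\ge c\,(z/\ell)^p.$$

For $r_0\le r\le\ell/8$, we restrict the integral in (15) to $[2r,4r]$ and use (10) and $S(z)\le S(r)$. This yields

$$S(r)^3\ge c\,\ell^{-p}r^{p-\beta}.$$

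On $[\ell/8,\ell]$, we use $S(r)\ge S(\ell)$. Since $p<\beta$,

$$T(r_0,\ell)\le C\ell^{p/3}\int_0^\ell r^{(\beta-p)/3}\frac{dr}r+\frac{\log8}{S(\ell)}\le C\ell^{\beta/3}+\frac{\log8}{\log(2c_0/\ell)}.$$

For small $\ell$, this contradicts (16). Thus every minimizer of $Q$ has $R\ge c_0$ on $(0,\infty)$.

Let $(v_n)$ be a minimizing sequence, and let $f_n$ be given by Lemma 5. Then $(f_n)$ is minimizing for $Q$, and the integral in (13) tends to zero. Every subsequence has a further subsequence along which $f_n$ converges weakly to a minimizer $f$. Along it,

$$|\phi_1^n(B_r)|\,\sigma\big((0,r)\big)\ge\int_0^r|\phi_1^n(B_z)|\,d\sigma(z)\to\int_0^r|B_{R_f(z)}|\,d\sigma(z)\ge|B_{c_0}|\,\sigma\big((0,r)\big).$$

Since $\phi_1^n(B_r)=\{|y_n|<r\}$ and $\sigma((0,r))>0$, the volume bound follows. A single admissible field has $|\phi_1(B_r)|\to0$ as $r\to0$, so it cannot be a minimizer.

*(ii)* Constants may now depend on $\ell$ and $f$. We have $\Lambda=0$ beyond $\bar R$. On $(0,\bar R]$, we have $S\ge S(\bar R)>0$ and $\sigma((0,z))\le Cz^p\le Cz^\beta$. By (14), $\Lambda(z)\le Cz^\beta R(z)^{d-\beta/2}$. Hence (10) and (15) give

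$$S(r)\le C\int_0^{\bar R}R(z)^{d-\beta/2}\min\{1,(z/r)^\beta\}\frac{dz}z. \tag{17}$$

Since $R$ is bounded on $(0,\bar R]$, we first obtain $S(r)\le C(1+\log(\bar R/r))$ there. Along a radial trajectory starting in $(0,1]$, the quantity $L:=1+\log(\bar R/\rho)$ therefore satisfies $\dot L\ge-CL$. This gives $R(z)\le Cz^\vartheta$ for some $\vartheta>0$.

Inserting this bound into (17) shows that $S$ is bounded. Thus $v_f$ is admissible, and it is a minimizer by Lemma 5.

The same bound gives $\int\Lambda(z)S(z)^{-2}z^{-\beta}\,dz/z<\infty$. Each function $Ik_z$ is bounded by $Cz^{-\beta}$ and is continuous off the sphere $|x|=z$. By Lemma 6 and dominated convergence, $If$ is continuous. Then $If-dS$ tends to zero at the origin, and (11) shows that $v_f\in C^1$. ∎
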